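# CONCAVE ROC CURVES AND AN INVERSE CUBE BOUND FOR UNIMODAL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

Suppose that a test statistic has a unimodal distribution with finite variance under each of two hypotheses, and that its Receiver Operating Characteristic (ROC) curve is concave. We find the smallest possible area under the curve for each signal-to-noise ratio $d\ge 2$, and we give a lower bound, not claimed to be sharp, for $d<2$. The largest possible area above the curve is asymptotic to $4\sqrt2/d^3$, whereas unimodality alone, or concavity alone, permits the Chebyshev order $1/d^2$. The proof combines variations of a quantile function with the extreme point method of Dubins.

**1. Introduction.** We bound from below

$$AUC=P(X_0<X_1)+\tfrac12P(X_0=X_1), \tag{1}$$

where $X_0$ and $X_1$ are independent and unimodal and have a nondecreasing likelihood ratio. The bound depends only on the signal-to-noise ratio

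$$d=\frac{EX_1-EX_0}{\sqrt{(\sigma_0^2+\sigma_1^2)/2}},\qquad \sigma_i^2=\operatorname{var}(X_i). \tag{2}$$

Think of $X_0$ and $X_1$ as the values of a statistic without and with a signal. The ROC curve plots power against level for the tests that declare a signal when the statistic is large, randomizing at ties, and (1) is the area under it. The curve is concave exactly when the likelihood ratio is nondecreasing [6], that is, when these tests are most powerful among all tests based on the statistic. This is automatic if the statistic is an increasing function of the likelihood ratio of the data.

Clarkson, Denny and Shepp [3] bounded the AUC for unimodal distributions. They remark that the test need not be most powerful, and also that the statistic used in imaging is typically the log-likelihood ratio. Finding their bound far below the Gaussian value, they call for a compromise. We ask what happens to their problem when the test *is* most powerful.

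The answer is that the exponent changes. If $X_0-X_1$ is unimodal, the one-sided form [8, 11, 13] of the inequality of Vysochanskii and Petunin [14] gives, for $d^2\ge10/3$,

$$1-AUC\le\frac{8}{9(2+d^2)}. \tag{3}$$

This is how Ion, Klaassen and van den Heuvel [8] improved on [3]. Equality is possible with $X_0$ unimodal and $X_1$ constant. For unimodal variables with a concave ROC curve, and with no assumption on $X_0-X_1$, we prove for $d\ge2$ the sharp inequality

$$1-AUC\le\frac{2}{(\rho-1)(\rho+2)^2},\qquad \rho=\sqrt{2+d^2/2}.$$

Its right-hand side is smaller than that of (3) for every $d\ge2$, and is asymptotic to $4\sqrt2/d^3$. In the example of [3], where $d=2\sqrt6$, the lower bound on the AUC is $0.5$ in [3], $0.9658$ in [8] and $0.9778$ here. An AUC of $0.999$ is guaranteed by $d\ge16.5$, while (3) requires $d$ to be about $29.8$.

Earlier bounds on the AUC of the likelihood ratio test [1, 2, 12] use the moment generating function of the log-likelihood ratio. Grechuk and Zabarankin [7] sharpen Chebyshev's inequality under log-concavity assumptions. We have not found the combination of unimodality with a concave ROC curve in the literature. Several of our tools are borrowed: Khintchine's mixture representation [4], the reduction to two extreme points of Dubins [5] as used in [3], the cut criterion of Karlin and Novikoff [10], and the twice integrated optimality condition of convex regression [9].

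Section 2 states the bound and verifies it for certain step densities. Section 3 reduces the general case to these.

**2. Step densities—the lower bound for the AUC.** A distribution is *unimodal* with mode $m$ if its distribution function is convex to the left of $m$ and concave to the right. An atom at $m$ is allowed, and the modes form a compact interval. We write $U(a,b)$ for the uniform distribution on $(a,b)$, with $U(a,a)=\delta_a$.

Let $X_i$ have distribution $P_i$, distribution function $F_i$ and, where it exists, density $f_i$. We call $(P_0,P_1)$ *admissible* if both distributions are unimodal with finite variance and there is a nondecreasing $L:\mathbb R\to[0,\infty]$ such that

$$dP_1=L\,dP_0\ \text{ on }\{L<\infty\},\qquad P_0\{L=\infty\}=0.$$

The last condition is the likelihood ratio order. It implies $F_1\le F_0$ and is preserved under weak limits ([6], Theorem 1 and Remarks 3 and 4). We put $\varepsilon=1-AUC$, so that $\varepsilon\le1/2$ and $d\ge0$ for admissible pairs.

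THEOREM 1. *Let $(P_0,P_1)$ be admissible with $\sigma_0^2+\sigma_1^2>0$, and let $\rho=\sqrt{2+d^2/2}$. Then*

$$1-AUC\le\begin{cases}\dfrac{2}{(\rho-1)(\rho+2)^2},& d\ge2,\\[2ex] 2/\rho^4,&0\le d\le2.\end{cases} \tag{4}$$

*For every $d\ge2$ the bound is attained by*

$$P_0=(1-p)\delta_0+p\,U(0,\rho+2),\qquad P_1=U(\rho,\rho+2),\qquad p=\frac{2}{(\rho-1)(\rho+2)}. \tag{5}$$

REMARK 2. Spreading the atom in (5) over a short interval shows that the bound cannot be improved by requiring densities. Unimodality cannot be dropped: if $X_0=0$ and $X_1$ takes the values $0$ and $1$, the ROC curve is concave and $\varepsilon=1/(2+d^2)$. The first formula in (4) does not extend to all $d$, since it equals $\sqrt2-1<1/2$ at $d=0$. We do not determine the best bound for $0<d<2$, or the best bound when the ratio $\sigma_0/\sigma_1$ is also prescribed.

It is convenient to replace $d$ by a quantity that is affine in each distribution,

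$$B=EX_0^2+E(1-X_1)^2.$$

Let $\phi(\beta)=\beta(1-\beta)(1+2\beta)^2$, and define $G(0)=0$ and

$$G(\beta^2)=\begin{cases}2\beta^4/\phi(\beta),&0<\beta\le1/2,\\ 2\beta^4,&\beta\ge1/2.\end{cases} \tag{6}$$

The right-hand side of (4) is $G(\rho^{-2})$, so $G$ is continuous and strictly increasing. Since $\phi$ increases on $[0,1/2]$ to $\phi(1/2)=1$, the ratio $G(B)/B^2$ is nonincreasing and at least $2$.

THEOREM 3. *Every admissible pair satisfies $\varepsilon\le G(B)$.*

PROOF OF THEOREM 1, GIVEN THEOREM 3. For $d=0$ the assertion is $\varepsilon\le1/2$. For $d>0$, apply a common increasing affine map so that $EX_0=\rho^{-2}$ and $EX_1=1-\rho^{-2}$. Then $\sigma_0^2+\sigma_1^2=(\rho^2-2)/\rho^4$, hence $B=\rho^{-2}$, and (4) follows.

The pair (5) is admissible, and it satisfies

$$\varepsilon=\frac{p}{\rho+2},\qquad EX_1-EX_0=\frac{\rho^2-2}{\rho-1},\qquad \sigma_0^2+\sigma_1^2=\frac{\rho^2-2}{(\rho-1)^2}.$$

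Thus it has the prescribed $d$ and gives equality. □

We use three observations repeatedly. First, the *reflection* $(X_0,X_1)\mapsto(1-X_1,1-X_0)$ preserves $\varepsilon$, $B$ and admissibility.

Second, suppose that we delete mass $\delta<1$ from each distribution, the deleted mass contributing nothing to $\varepsilon$, and renormalize. We call this *trimming*. The new values satisfy $\varepsilon'=\varepsilon/(1-\delta)^2$ and $B'\le B/(1-\delta)$, so

$$\varepsilon'-G(B')\ge\frac{\varepsilon-G(B)}{(1-\delta)^2}. \tag{7}$$

Third, if $Z$ is uniform on an interval with an endpoint $c$, then for every $s$,

$$E(Z-s)^2\ge(c-s)^2/4. \tag{8}$$

The next two lemmas are numerical inequalities, and in them $B$ is any number satisfying the stated condition.

LEMMA 4. *Let $Z\sim U(a,b)$ with $a<b$, and let $0<\varepsilon=\eta(b-a)/2\le1/2$. If*

$$B\ge\eta\,b_+^3/3+E(1-Z)^2,$$

*then $\varepsilon\le G(B)$.*

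PROOF. We may assume $B<1/2$. Then $b>0$ and $0<\beta=\sqrt B<3/4$. Since $\phi$ is log-concave on $(0,1)$ and $\phi(3/4)>1$, we have $\phi\ge1$ on $[1/2,3/4]$. Hence $\varepsilon_0=2\beta^4/\phi(\beta)\le G(B)$. The function

$$h(x,y)=\frac{2\varepsilon_0x^3}{3y}+\Big(1-x+\frac y2\Big)^2+\frac{y^2}{12}$$

is convex for $x,y>0$. At $x=(1-\beta)(1+2\beta)$, $y=2\beta(1-\beta)$ we have

$$1-x+y/2=\varepsilon_0x^2/y=\beta^2,$$

from which the gradient of $h$ vanishes there and $h=\beta^2$. If $\varepsilon>\varepsilon_0$, we would get $B>h(b,b-a)\ge\beta^2=B$. □

LEMMA 5. *Let $Z\sim U(c,b)$ with $c\le b$, and let $0<w\le1$. Suppose that*

$$B\ge(1-w)c^2/n+wEZ^2+E(1-Z)^2,$$

*where either $n=7$, or $n=9$ and $w\ge1/2$. Then $w/2\le2B^2\le G(B)$.*

PROOF. With $\theta=1/(1+w)$ we have $wx^2+(1-x)^2=(1+w)(x-\theta)^2+w\theta$. Applying (8) with $s=\theta$ and minimizing over $c$ gives

$$B\ge\frac{w}{1+w}+\frac{1-w}{(1+w)\,(n+4+(n-4)w)}.$$

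Put $w=t^2$ with $t>0$. The right-hand side is at least $t/2$ provided that

$$(n-4)(t^4-t^3)+(n+4)t^2-(n+2)t+2\ge0.$$

Now $t^4-t^3\ge-t^2/4$. For $n=7$ this leaves $\frac{41}{4}t^2-9t+2$, which has no real root. For $n=9$ it leaves $\frac{47}{4}t^2-11t+2$, which is positive for $t\ge0.7$. □

A *step pair* is a pair, not necessarily admissible, of the form

$$\begin{aligned}P_0&=\omega N+(1-\omega)\big[p\,U(c,b)+(1-p)\,U(c,b')\big],\\ P_1&=q\,U(c,b)+(1-q)\,U(a',b).\end{aligned} \tag{9}$$

Here $c\le b'\le a'<b$, $0\le\omega<1$, $0\le p\le1$, $0\le q<1$, and $N$ is a distribution on $(-\infty,c]$. When $q>0$ we also require $p<1$ and $b'>c$. Let $B^*$ be the value of $B$ with $\int x^2\,dN$ replaced by $c^2/7$.

LEMMA 6. *Every step pair satisfies $\varepsilon\le G(B^*)$.*

PROOF. We may assume $\varepsilon>0$.

(a) *Suppose $q=0$.* With $\eta=(1-\omega)p/(b-c)$ we have $\varepsilon=\eta(b-a')/2\le 1/2$. By (8), $B^*\ge A(c)+E(1-X_1)^2$, where

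$$A(z)=\eta\,\frac{b^3-z^3}{3}+\big(1-\eta(b-z)\big)\frac{z^2}{7}.$$

If $c\le0$, then $A(c)\ge\eta b_+^3/3$ and Lemma 4 applies. If $c>0$, the formula $A'(z)=\frac27z(1-\eta b-2\eta z)$ shows that $A(c)\ge\min\{A(0),A(a')\}$. When the minimum is $A(0)$, use Lemma 4. When it is $A(a')$, use Lemma 5 with $Z=X_1$, $w=2\varepsilon$ and $n=7$.

(b) *Suppose $p=0$.* Trim mass $\delta=\min\{\omega,P(X_1>b')\}$, taking it from $\omega N$ and from the top of $P_1$. Inequality (7) holds with $B^*$ in place of $B$, so it suffices to treat the trimmed pair. If $\delta=\omega$, the reflection of that pair is of type (a), with no component $N$. Otherwise the trimmed pair is $\big(\omega'N+(1-\omega')U(c,b'),\ U(c,b')\big)$, which is itself of type (a).

(c) *Suppose $0<p,q<1$.* Put $x=(b'-c)/(b-c)$, $y=(b-a')/(b-c)$ and

$$S=(1-p)(1-x),\qquad T=(1-q)(1-y),\qquad K=\frac{xy}{(1-x)(1-y)}.$$

The condition $b'\le a'$ is equivalent to $K\le1$. We vary $x,y,p,q$ while holding $S,T,K,c,b,\omega$ fixed. The means do not change, and neither does

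$$\frac{2\varepsilon}{1-\omega}=pq+p(1-q)y+(1-p)qx=(1-S)(1-T)-STK.$$

Since $p+(1-p)x^2=1-S-Sx$, and likewise for $q$ and $y$,

$$B^*=\text{const}-\frac{(b-c)^2}{3}\big[(1-\omega)Sx+Ty\big],\qquad y=\frac{K(1-x)}{K+(1-K)x}.$$

As $0<K\le1$, $y$ is a convex decreasing function of $x$, so $B^*$ is concave in $x$. The constraints $p,q\ge0$, that is, $x\le1-S$ and $y\le1-T$, define a compact subinterval of $(0,1)$. The minimum of $B^*$ is attained at an endpoint, where (a) or (b) applies. □

**3. Dubins's method—reduction to step densities.** Throughout this section we assume that Theorem 3 is false. An admissible pair maximizing $\varepsilon-G(B)$ will be called *extremal*. The contradiction is obtained through the following lemmas.

LEMMA 7. *An extremal pair exists. Every extremal pair has $\varepsilon>G(B)$ and $B<1/2$.*

PROOF. If $\varepsilon>G(B)$, then $2B^2<1/2$. A maximizing sequence is therefore tight and has a weakly convergent subsequence. Unimodality [4] and the likelihood ratio order pass to the limit, and $B$ is lower semicontinuous.

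For an admissible pair, the measure $P_0\times P_1-P_1\times P_0$ is nonnegative on $\{x<y\}$, nonpositive on $\{x>y\}$ and zero on the diagonal. Hence $1-2\varepsilon$ is the total variation distance between the two product measures. This distance is lower semicontinuous, so the limit is a maximizer. □

No admissible change of an extremal pair can lower $B$ without lowering $\varepsilon$. Note also that if $m$ is a mode of $P_0$, then $L$ is finite on $(-\infty,m)$ and $f_1=Lf_0$ is nondecreasing there. Thus $P_1$ has a mode in $[m,\infty)$.

LEMMA 8. *Let the pair be extremal, and let $m$ be a mode of $P_0$ with $P(X_1<m)>0$. Put $J=(-\infty,m]$ if $P_0\{m\}>0$, and $J=(-\infty,m)$ otherwise. Then there are $a\in[-\infty,m)$ and $\kappa\in(0,\infty)$ such that $dP_1=\kappa I_{\{x\ge a\}}\,dP_0$ on $J$.*

PROOF. The mean of $P_0$ conditioned on $J\cap\{x\ge a\}$ is continuous in $a\in[-\infty,m)$ and tends to $m$ as $a\uparrow m$. At $a=-\infty$ it is at most the mean of $P_1$ conditioned on $J$, because $L$ is nondecreasing. So we can choose $a$ and $\kappa$ such that the signed measure $(L-\kappa I_{\{x\ge a\}})\,dP_0$ on $J$ has zero mass and zero first moment.

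Suppose that this measure is not zero. It then has at least two sign changes, so its signs are $+,-,+$. Subtracting the chord through the two points of sign change shows that its integral against a convex function is nonnegative, and that its integral against $(1-x)^2$ is positive (the cut criterion [10]). The function $P(X_0>x)+\frac12P(X_0=x)$ is concave on $J$. Replacing $L$ by $\kappa I_{\{x\ge a\}}$ on $J$ therefore lowers $B$ without lowering $\varepsilon$.

It remains to see that the new pair is admissible. The last sign gives $\kappa<\sup_JL$, so the new ratio is nondecreasing. The new $f_1$ is nondecreasing on $(-\infty,m)$. If $m\notin J$, its limit at $m-$ has not increased. If $m\in J$, then $P_1$ has an atom, and hence its mode, at $m$. In either case the new $P_1$ is unimodal, a contradiction. □

We next move the two distributions together, keeping the ROC curve fixed. Let $Q$ be the quantile function of $P_0$ and put $r=L\circ Q$. The images of $du$ and $r\,du$ under $Q$ are $P_0$ and the restriction of $P_1$ to $\{L<\infty\}$. Moreover,

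$$\varepsilon=\int_0^1(1-u)\,r(u)\,du. \tag{10}$$

Call $\tilde Q$ *allowed* if, for some $0<v<1$, it equals $Q$ on $[v,1)$, it is continuous, concave and strictly increasing on $(0,v]$, it satisfies $\tilde Q'(v-)\ge Q'(v+)$, and $\tilde Q-Q$ is bounded. Replace $Q$ by $\tilde Q$, keeping $r$ and the part of $P_1$ on $\{L=\infty\}$. To the left of $Q(v)$ the new densities, $1/\tilde Q'$ and $r/\tilde Q'$, are nondecreasing. They have no downward jump at $Q(v)$, an atom counting as infinite density. So the new pair is admissible, and by (10) it has the same $\varepsilon$. With $\xi=(1+r)Q-r$, the change in $B$ is

$$2\int_0^1(\tilde Q-Q)\,\xi\,du+\int_0^1(1+r)(\tilde Q-Q)^2\,du. \tag{11}$$

Put $W(v)=\int_0^v(v-u)\,\xi(u)\,du$, so that $W(0)=W'(0)=0$ and $W''=\xi$ almost everywhere. Taking $\tilde Q(u)=Q(u)-\delta(v-u)_+$ in (11), with $\delta>0$ small, shows that for an extremal pair

$$W\le0\text{ on }[0,t]\quad\text{if $Q$ is concave and strictly increasing on }(0,t). \tag{12}$$

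LEMMA 9. *Let the pair be extremal, let $m$ be the smallest mode of $P_0$, and suppose that $u_1=P(X_0<m)>0$. Then there are $e<a<m$ and $g,\kappa>0$ such that*

$$f_0=gI_{(e,m)},\qquad f_1=\kappa gI_{(a,m)}\qquad\text{on }(-\infty,m). \tag{13}$$

*Either $P_0\{m\}>0$ or $f_0(m+)>g$. Furthermore, $W(u_1)=W'(u_1)=0$ and, with $\theta=\kappa/(1+\kappa)$,*

$$-a<e\le0,\qquad m\le2a,\qquad m\le\theta. \tag{14}$$

PROOF. By Lemma 8 there are $u_0\in[0,u_1]$ and $\kappa>0$ with $r=0$ on $(0,u_0)$ and $r=\kappa$ on $(u_0,u_1)$. (If $P(X_1<m)=0$, take $u_0=u_1$.) Thus $\xi$ is strictly increasing on each of these intervals. Consequently, for $0\le s<t\le u_1$,

$$W(s)=W'(s)=W(t)=0\ \text{ and }\ W'(t)\le0\quad\Longrightarrow\quad s<u_0<t. \tag{15}$$

Indeed, otherwise $W'$ would be strictly convex on $[s,t]$, hence negative on $(s,t)$, and $W(t)$ would be negative.

By (12), $W\le0$ on $[0,u_1]$. Let $\Sigma$ be the support in $(0,u_1)$ of the measure $-Q''$. If $W$ were negative on a compact neighborhood $V\subset(0,u_1)$ of a point of $\Sigma$, the allowed function

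$$\tilde Q(u)=Q(u)+\delta\int_V(v-u)_+\,(-Q'')(dv)$$

would lower $B$ for small $\delta>0$. So $W=0$, and hence $W'=0$, on $\Sigma$. By (15) with $s=0$, every point of $\Sigma$ exceeds $u_0$. By (15) again, $\Sigma$ has at most one point.

It follows that $f_0$ equals a constant $g>0$ just to the left of $m$. Since $m$ is the smallest mode, either $P_0\{m\}>0$ or $f_0(m+)>g$. In other words, $u_1<1$ and $Q'(u_1+)<1/g$.

This permits two more variations for small $\delta>0$. The function $Q(u)+\delta(u_1-u)_+$ is allowed, which gives $W(u_1)\ge0$ and hence $W(u_1)=0$. Also allowed is the function that equals $Q$ on $[u_1+\delta,1)$, has slope $1/g$ on $(u_1,u_1+\delta)$, and has slope $Q'$ on $(0,u_1)$. For it, (11) equals

$$-2\delta\,\big(1/g-Q'(u_1+)\big)\,W'(u_1)+o(\delta),$$

so $W'(u_1)\le0$. Now (15) with $t=u_1$ shows that $\Sigma$ is empty and that $0<u_0<u_1$. This proves (13), with $e=Q(0+)$ and $a=Q(u_0)$.

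Since $W\le0=W(u_1)$ on $[0,u_1]$, we get $W'(u_1)=0$, and then $\xi(0+)\le0$ and $\xi(u_1-)\le0$. These inequalities say that $e\le0$ and $m\le\theta$. Finally, $W'(u_1)=0$ gives

$$a^2-e^2=(1+\kappa)\big[(\theta-a)^2-(\theta-m)^2\big]\ge(m-a)^2>0.$$

As $a>e$, this yields $a>-e\ge0$ and $a\ge m-a$. □

LEMMA 10. *There are an extremal pair satisfying the hypothesis of Lemma 9 and a number $b\ge m$ such that both distributions vanish on $(b,\infty)$ and one of the following holds.*

(A) *$P_1=\kappa P_0$ on $[a,b]$. Either $m=b$ and $P_0$ has an atom there, or $m<b$ and $P_0$ has a constant density $H>g$ on $[m,b]$.*

(B) *There are no atoms, and there are $m<b'\le a'<b$ with the following properties. The density $f_0$ equals $H>g$ on $(m,b')$ and a smaller positive constant on $(b',b)$. The density $f_1$ equals $\kappa H$ on $(m,a')$ and a larger constant on $(a',b)$.*

PROOF. Take an extremal pair. If both $P_0\{L=0\}$ and $P_1\{L=\infty\}$ were positive, we could trim a little mass from the bottom of $P_0$ and the top of $P_1$. This preserves admissibility and, by (7), increases $\varepsilon-G(B)$. So after a reflection we may assume that $P_1\{L=\infty\}=0$, that is, $P_1\ll P_0$.

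Let $b$ be the largest mode of $P_1$. If $P_1$ had mass to the right of $b$, the reflection of (13) would contradict $P_1\ll P_0$. Hence $P_1$, and with it $P_0$, vanishes on $(b,\infty)$.

If one of the distributions has an atom at $b$, so does the other, and $b$ is the only mode of $P_0$. They are not both $\delta_b$, since $B<1/2$. Thus $P(X_0<b)>0$, and Lemmas 9 and 8 give (A).

Assume from now on that there is no atom at $b$. Let $m$ be the smallest mode of $P_0$ and $a$ the left endpoint of the support of $P_1$. We define a measure $\nu$ in two cases, in each of which $m<b$.

*Case 1: $P(X_0<m)=0$.* Let $\nu$ be Lebesgue measure on $(m,b)$.

*Case 2: $P(X_0<m)>0$.* Lemma 9 applies. Near $m$ we have $P_0\le P_1/\kappa$, and $P_1$ has a bounded density. So $P_0$ has no atom and $g<f_0(m+)<\infty$. Let $\nu$ have density $g/f_0(m+)$ on $(e,m)$ and density $1$ on $(m,b)$.

Let $\nu^z$ and $\nu_z$ be the normalized restrictions of $\nu$ to $(-\infty,z]$ and to $[z,b]$, with $\nu^m=\delta_m$ in Case 1. Apart from a possible atom at $m$ in Case 1, $P_0$ has a nonincreasing density with respect to $\nu$, while $P_1$ has a nondecreasing one. Therefore

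$$P_0=\int_{[m,b]}\nu^z\,\alpha_0(dz),\qquad P_1=\int_{[a,b)}\nu_z\,\alpha_1(dz) \tag{16}$$

for probability measures $\alpha_0,\alpha_1$. The support of $\alpha_0$ contains $b$, because $P_1\ll P_0$, and the support of $\alpha_1$ contains $a$. In Case 2, $\alpha_0\{m\}=0$. Conversely, every choice of $\alpha_0,\alpha_1$ in (16) gives an admissible pair.

Fix $P_1$ and vary $\alpha_0$. The resulting points $(B,\varepsilon)$ form a convex set, and none of them has both smaller $B$ and larger $\varepsilon$ than our pair. By separation, there are $\lambda,\lambda'\ge0$, not both zero, such that the continuous function

$$z\longmapsto\lambda\,\varepsilon(\nu^z,P_1)-\lambda'B(\nu^z,P_1),\qquad m\le z\le b, \tag{17}$$

is maximal throughout the support of the original $\alpha_0$. The points $(B,\varepsilon)$ belonging to this support thus lie on a line. Either the point belonging to $b$ is their barycenter, or a set of positive $\alpha_0$-measure gives points strictly on the other side of the barycenter.

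Without changing $B$ or $\varepsilon$, we may therefore take $P_0$ to be $\nu^b$ or a proper mixture of $\nu^b$ and $\nu^{b'}$, where $m\le b'<b$, and $b'>m$ in Case 2. Now fix this $P_0$. By the same argument, we may take $P_1$ to be $\nu_a$ or a proper mixture of $\nu_a$ and $\nu_{a'}$, where $a<a'<b$. The pair is still extremal. In Case 2, $m$ is still the smallest mode of $P_0$, and we let $g,\kappa$ refer to the new pair. There are three possibilities.

(i) *$P_0=\nu^b$.* Lemma 8 at the mode $b$ gives $P_1=\nu_a$. In Case 2 this is (A). In Case 1 it is a step pair with $\omega=q=0$.

(ii) *$P_0$ is a proper mixture and $b'\le a$.* This occurs only in Case 1. The function $P(X_0>x)$ is affine on $[a,b]$. Replacing $P_1$ by the uniform distribution with the same mean and right endpoint $b$ preserves $\varepsilon$ and does not increase $B$. The result is a step pair with $\omega=q=0$.

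(iii) *$P_0$ is a proper mixture and $b'>a$.* If $P_1=\nu_a$, then $1/L$ takes two positive values to the right of the mode $\max\{a,m\}$ of $P_1$, contrary to the reflection of Lemma 8. So $P_1$ is a proper mixture, and Lemma 8 at the mode $b'$ gives $a'\ge b'$. In Case 2 this is (B). In Case 1 it is a step pair with $c=a$ and $N=U(m,a)$, and $B^*\le B$ by (8).

In Case 1, each possibility contradicts Lemma 6. Hence (A) or (B) holds. □

For the pair in Lemma 10, put $\gamma=g/H$, with $\gamma=0$ if there is an atom. Put also

$$l=m-a,\qquad c=m-\gamma l,\qquad C=(1+\kappa)\,\frac{1+\gamma+3(\theta-m)/l}{(1-\gamma)^2}. \tag{18}$$

By (14), $l\le m/2$ and $C\ge1+\kappa$.

LEMMA 11. *In case* (B), *$C\ge3$.*

PROOF. Let $x=b'-m$. By (12), $W(F_0(b'))\le0$. Since $W(u_1)=W'(u_1)=0$, this says that

$$\int_m^{b'}(b'-s)(s-\theta)\,ds\le0,$$

that is, $3(\theta-m)\ge x$. Suppose that $C<3$. Then

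$$x/l<3(1-\gamma)^2-1-\gamma=(2-\gamma)(1-3\gamma),$$

and therefore

$$\gamma<1/3,\qquad x\le(1-3\gamma)m. \tag{19}$$

Let $\nu$ have density $\gamma$ on $(e,m)$ and density $1$ on $(m,b)$, and apply the separation argument leading to (17) to the present pair. The function (17) is maximal at both $b'$ and $b$. These two points give different values of $\varepsilon$, so $\lambda'>0$, and we take $\lambda'=1$. Thus there is a constant $M$ such that $\psi(s)=\lambda F_1(s)-s^2-M$ satisfies

$$\int_e^z\psi\,d\nu\le0\quad(m\le z\le b),\qquad\text{with equality at }z=b'.$$

Taking $z=m$ and using (14) gives $M\ge-(m^2+me+e^2)/3\ge-m^2/3$. We also obtain $\psi(b')=0$ and $\int_m^{b'}\psi\,ds\ge0$.

On $[m,b']$ we have $\lambda F_1(s)=\tau(s-c)$, where $\tau=\lambda\kappa H$. The last two conditions become

$$\tau(x+\gamma l)=(m+x)^2+M,\qquad \tau\le2m+4x/3.$$

Together with the bound on $M$, they imply

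$$x^2/3+\gamma l\,(2m+4x/3)\ge2m^2/3.$$

But by $l\le m/2$ and (19), the left-hand side is at most

$$\gamma m^2+x(x+2\gamma m)/3\le\gamma m^2+(1-3\gamma)m^2/3=m^2/3.$$

Since $m>0$, this is a contradiction. □

PROOF OF THEOREM 3. Take the pair of Lemma 10. Move the mass of both distributions on $(a,m)$ by the map $s\mapsto m-\gamma(m-s)$, and leave all other mass in place. This does not change $\varepsilon$: for $\gamma>0$ the order of the mass is preserved, and for $\gamma=0$ we merge masses having the same likelihood ratio $\kappa$.

Put $k=a-e$, $\omega=gk$ and $N=U(e,a)$. In case (B) the new pair is a step pair (9). In case (A) it is

$$\big(\omega N+w\,U(c,b),\ U(c,b)\big),\qquad w=1-\omega=1/\kappa=2\varepsilon.$$

Let $y=c-a=(1-\gamma)l$. Since $s^2+\kappa(1-s)^2=(1+\kappa)(\theta-s)^2+\theta$, the move lowers $B$ by

$$g(1+\kappa)\int_0^l\big[(\theta-m+s)^2-(\theta-m+\gamma s)^2\big]\,ds=\frac{gCy^3}{3}.$$

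Hence the original $B$ equals the value of $B$ for the new pair with $\int x^2\,dN$ replaced by

$$\Delta=a^2-ak+\frac{k^2}{3}+\frac{Cy^3}{3k}.$$

To bound $\Delta$, use $y^3/k\ge2ty^2-t^2ky$, valid for every $t$, and then minimize over $k$. Recall that $c=a+y$. Since $C\ge1$, the choice $t=1/2$ gives

$$\Delta\ge\frac{a^2}{4}-\frac{ay}{8}+\frac{21y^2}{64}=\frac{c^2}{9}+\frac{5}{36}\Big(a-\frac{5y}{4}\Big)^2\ge\frac{c^2}{9}.$$

If $C\ge3$, the choice $t=1/3$ gives

$$\Delta\ge\frac{a^2}{4}-\frac{ay}{6}+\frac{71y^2}{108}\ge\frac{c^2}{7}+\Big(\frac{3a^2}{28}-\frac{19ay}{42}+\frac{y^2}{2}\Big)\ge\frac{c^2}{7},$$

because $(19/42)^2<3/14$.

In case (B), Lemma 11 now gives $B\ge B^*$, and Lemma 6 applies. In case (A) with $\kappa\ge2$ we have $C\ge3$, and Lemma 5 applies with $n=7$. In case (A) with $\kappa<2$ we have $w>1/2$, and Lemma 5 applies with $n=9$. In every case $\varepsilon\le G(B)$, which contradicts Lemma 7. □
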